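# Alternation makes moving comparators cheap in two-player games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In alternating *Online Linear Optimization* (OLO), a learner who plays $x^t$ is charged $(c^t+c^{t-1})^\top x^t$. Against a fixed comparator, Cevher et al. obtained regret $\tilde{\mathcal O}(T^{1/3})$ on the simplex and $\mathcal O(\log T)$ on the Euclidean ball, and the first bound was recently improved to $\Theta(\log n)$. We strengthen both theorems by letting the comparator move. Against comparators of path length $P$, we prove that the minimax regret is

$$\Theta\Big(\min\Big\{T,\ (1+P)\log n+P\log\tfrac{T}{1+P}\Big\}\Big)\ \text{ on the simplex},\qquad \Theta\Big(1+P+P\log\tfrac{T}{1+P}\Big)\ \text{ on the ball}.$$

In standard OLO the corresponding rate is $\sqrt{T(1+P)}$, up to logarithms. Both of our algorithms are deterministic and efficient, and they know neither $T$ nor $P$. For every compact convex set in $\mathbb R^n$ we also obtain regret $\mathcal O(n+P(n+\log T)\log^2T)$.

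## 1 Introduction

In *alternating game-play*, Alice and Bob take turns revising their strategies. Each strategy of Alice is therefore used twice: once against a strategy of Bob that she has seen, and once against his reply. Cevher et al. [7] discovered that this lets her beat the $\sqrt T$ regret barrier, however Bob behaves.

Their guarantee, like its later improvements [10, 15, 18], compares Alice with a single fixed strategy. If Bob changes his behavior even once, every fixed strategy may be poor. This leads to our first question.

**Q1:** *Does Alice keep the advantage of alternation when she competes with strategies that change over time?*

### 1.1 Static and Dynamic Alternating Regret

In round $t$ of alternating OLO, the learner picks $x^t\in\mathcal D$. The adversary sees it and reveals a cost vector $c^t$, and the learner pays $(c^t+c^{t-1})^\top x^t$, where $c^0=0$. For a comparator sequence $u=(u^1,\dots,u^T)\in\mathcal D^T$, define the *dynamic alternating regret* and the *path length* by

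$$\mathcal R^{\rm alt}(u):=\sum_{t=1}^T(c^t+c^{t-1})^\top(x^t-u^t),\qquad P(u):=\frac12\sum_{t=1}^{T-1}\|u^{t+1}-u^t\| .$$

The alternating regret of [7] is the case $P(u)=0$.

Standard algorithms applied to the vectors $c^t+c^{t-1}$ give $\tilde{\mathcal O}(\sqrt{T(1+P)})$ [6, 11, 17]. Restarting a static alternating algorithm every $L$ rounds gives about $T/L+PL$, which is again of order $\sqrt{TP}$. Small static regret does not generally imply small dynamic regret. For example, exp-concave losses have logarithmic static regret, while their optimal dynamic regret is $T^{1/3}P^{2/3}$ up to logarithms [1].

**Q2:** *Must dynamic alternating regret grow polynomially in $T$ once the comparator moves?*

### 1.2 Dynamic Regret and Alternating Game-Play

Let $A\in[-1,1]^{n\times m}$ be Alice's cost matrix, and let $y^t$ be Bob's reply to her $t$-th strategy $x^t$. With $c^t:=Ay^t$, her total cost is exactly the learner's cost above. Theorem 2.1 therefore answers **Q1**.

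**Corollary 1.1.** *Alice has an update rule with the following property for all $T>k\ge0$ and every behavior of Bob. After $T$ updates, her regret against every sequence of strategies with at most $k$ changes is $\mathcal O\big((k+1)\log n+k\log\frac{T}{k+1}\big)$.*

### 1.3 Our Contribution and Techniques

The answer to **Q2** is negative on every compact convex domain.

| Domain | Earlier bounds, $P=0$ only | This work, every $P$ |
|---|---|---|
| Simplex | $\tilde{\mathcal O}(T^{1/3})$ [7, 10], then $\Theta(\log n)$ [15, 18] | $\Theta(\min\{T,(1+P)\log n+P\log\frac T{1+P}\})$ |
| Ball | $\mathcal O(\log T)$ [7] | $\Theta(1+P+P\log\frac T{1+P})$ |
| General | $\mathcal O(n\log(1+T/n))$ [15, 18] | $\mathcal O(n+P(n+\log T)\log^2T)$ |

At $P=0$ we recover the optimal order on the simplex, with a worse constant than [15, 18]. In the other two rows we remove the dependence on $T$. To our knowledge, these are the first bounds that exploit alternation against moving comparators.

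All three algorithms come from one reduction. It turns a sequence of convex potentials with slowly varying Hessians into a learner, who pays a price whenever the potential changes. On the simplex, the potentials of Fixed Share [11] then suffice.

The ball is harder, because the comparator can slide along a curved boundary in arbitrarily small steps. Here the potential is a smoothed cone whose apex trails the cumulative costs. We show that the apex traces a polygon within distance $\mathcal O(\log T)$ of the cumulative costs. The length saved by cutting the corners of this polygon pays for moving the apex. On general domains, we nest the reduction over $\log T$ scales.

### 1.4 Further Related Work

The closest works are those of Tao and Zheng [15] and Zhang [18]. Improving on Hait et al. [10], they determined the static alternating regret for the simplex and for bounded convex losses. Both correct the exponential-weights potential so that it becomes concave in the unknown cost. Lemma 2.7 uses this idea with a different correction, which applies to every domain. The first part of our lower bound repeats the halving construction of [18]. Guarantees for alternation when both players follow a prescribed algorithm appear in [14, 16].

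We also borrow several classical tools. Biconcave potentials go back to Burkholder [3] and were brought to online learning in [9]. Our third-derivative condition is Bach's generalized self-concordance [2]. Path length as a measure for comparators is due to Zinkevich [19], and Lemma 3.1 follows the analysis of Fixed Share in [6]. The duality between total variation and short curves in a tube underlies the taut-string method [8, 13]. Chaining with exponential weights appears in [4, 5], and aggregation of restarted learners in [12].

## 2 Preliminaries

Throughout, $\mathcal D\subset\mathbb R^n$ is a compact convex subset of the unit ball of a norm $\|\cdot\|$, and the costs satisfy $\|c^t\|_*\le1$ in the dual norm. Thus $0\le P(u)\le T-1$. For the simplex $\Delta_n$, with $n\geq2$, the norm is $\ell_1$, so that $c^t\in[-1,1]^n$. For the ball $\mathbb B(0,1)$ it is $\ell_2$. Other Euclidean balls reduce to this one by translation and scaling. All hidden constants are absolute. We write

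$$\Phi_a(T,P):=(1+P)\,a+P\log\frac T{1+P}.$$

### 2.1 Statement of the Results

**Theorem 2.1.** *For $\mathcal D=\Delta_n$ there is a deterministic algorithm such that, for all $T$, all costs and all $u\in\mathcal D^T$,*

$$\mathcal R^{\rm alt}(u)\le\mathcal O\big(\Phi_{\log n}(T,P(u))\big).$$

**Theorem 2.2.** *For $\mathcal D=\mathbb B(0,1)$ there is a deterministic algorithm such that, for all $T$, all costs and all $u\in\mathcal D^T$,*

$$\mathcal R^{\rm alt}(u)\le\mathcal O\big(\Phi_{1}(T,P(u))\big).$$

Both algorithms use $\mathcal O(n\log(t+1))$ arithmetic and elementary-function operations in round $t$.

**Theorem 2.3.** *For every $\mathcal D$ and every $T\ge2$ there is a deterministic algorithm such that, for all costs and all $u\in\mathcal D^T$,*

$$\mathcal R^{\rm alt}(u)\le\mathcal O\big(n+P(u)(n+\log T)\log^2T\big).$$

**Theorem 2.4.** *Let $0\le P\le T-1$. There is an oblivious random cost sequence on which every learner, even a randomized one that knows $T$ and $P$, has*

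$$\mathrm E\Big[\max_{P(u)\le P}\mathcal R^{\rm alt}(u)\Big]\ge\Omega\big(\min\{T,\Phi_a(T,P)\}\big).$$

*Here $a=\log n$ for the simplex, $a=1$ for the ball, and $a=n$ for the cube $[-1,1]^n$ with the $\ell_\infty$ norm.*

The regret never exceeds $4T$, and $\Phi_{\max\{a,1\}}$ is nondecreasing in $P$. Hence Theorems 2.1 and 2.2 are minimax optimal for all $n$, $T$ and $P$. Theorem 2.3, capped at $4T$, is optimal on the cube up to logarithmic factors in $T$. We prove Theorem 2.4 in Appendix A.4.

### 2.2 Learning with Changing Potentials

Set $S_{-1}=S_0=0$ and

$$S_t:=-\sum_{s=1}^tc^s,\qquad M_t:=\frac{S_t+S_{t-1}}2,\qquad g_t:=M_t-M_{t-1}.$$

Then $\|g_t\|_*\le1$, and both $S_t$ and $S_{t-1}$ are within dual distance $1/2$ of $M_t$. We call $G_T(u):=\sum_{t\le T}g_t^\top u^t$ the *gain* of $u$, so that

$$\mathcal R^{\rm alt}(u)=2\big(G_T(u)-G_T(x)\big).\tag{1}$$

A *path* is any sequence $M_0=0,M_1,\dots$ whose steps have dual norm at most $1$.

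**Definition 2.5.** For $\gamma>0$, a convex $C^3$ function $h:\mathbb R^n\to\mathbb R$ is *$\gamma$-stable* if, for all $y,d,v$,

$$\nabla h(y)\in\mathcal D\qquad\text{and}\qquad |D^3h(y)[d,v,v]|\le\gamma\|d\|_*\,D^2h(y)[v,v].$$

Such a function is $1$-Lipschitz for $\|\cdot\|_*$. Grönwall's inequality gives

$$e^{-\gamma\|d\|_*}\nabla^2h(y)\preceq\nabla^2h(y+d)\preceq e^{\gamma\|d\|_*}\nabla^2h(y).\tag{2}$$

Affine functions with gradient in $\mathcal D$ are $\gamma$-stable for every $\gamma>0$.

A *$\gamma$-stable schedule* reads a path and outputs $\gamma$-stable functions $f_1,f_2,\dots$, where $f_t$ depends only on $M_0,\dots,M_{t-1}$. Together with $f_{t+1}$ it outputs a *price* $\varepsilon_t$ such that $\delta_t:=f_{t+1}-f_t$ satisfies

$$\delta_t(M_t)-\delta_t(y)\le\varepsilon_t\qquad\text{whenever }\|y-M_t\|_*\le1/2.$$

The price $1$ is always valid. If $\delta_t\ge0$ everywhere, then the price $\delta_t(M_t)$ is valid too. The *value* of the schedule is

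$$V_T:=\sum_{t=1}^T\big(f_t(M_t)-f_t(M_{t-1})\big)-4\sum_{t=1}^{T-1}\varepsilon_t .$$

**Definition 2.6.** A sequence of $\gamma$-stable functions $h_t$, each determined by $M_0,\dots,M_{t-1}$, is *$\gamma$-admissible* if $h_1(0)\le0$ and, for all $t$,

$$\beta_t:=h_t(M_t)-h_{t+1}(M_t)\ge0,\qquad h_t(y)-h_{t+1}(y)\le\tfrac54e^{\gamma/4}\beta_t\quad\text{whenever }\|y-M_t\|_*\le\tfrac12 .$$

Every $\gamma$-stable schedule can be *normalized* as follows. Let $h_t$ be $f_t$ plus a constant, chosen so that $h_1(0)=0$ and $\beta_t=4\varepsilon_t$. For $\|y-M_t\|_*\le1/2$ we then have

$$h_t(y)-h_{t+1}(y)=4\varepsilon_t+\delta_t(M_t)-\delta_t(y)\le5\varepsilon_t.$$

So $(h_t)$ is $\gamma$-admissible, and telescoping gives $h_T(M_T)=V_T$.

> **Algorithm 1** Learner for an admissible sequence $(h_t)$
>
> In round $t$, play $x^t:=3\nabla h_t(M_{t-1})-2\nabla h_t(S_{t-2})$.

The next three lemmas are proved in Appendix A. The first says that Algorithm 1 earns the value of its schedule, up to an additive constant.

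**Lemma 2.7.** *If $(h_t)$ is $\frac12$-admissible, then $x^t\in\mathcal D$ for all $t$, and $G_T(x)\ge h_T(M_T)-1$ for all $T$.*

The second combines admissible sequences at a cost that does not depend on $T$. For finitely many weights $\pi_j>0$, write

$$\operatorname{smax}_{\eta,\pi}(h^j):=\frac1\eta\log\sum_j\pi_je^{\eta h^j}.$$

This function is at least $h^j-\eta^{-1}\log(1/\pi_j)$ for each $j$.

**Lemma 2.8.** *(i) Suppose the $h^j$ are $\gamma$-stable and all their gradients lie in one set of diameter at most $\rho$. Then $\operatorname{smax}_{\eta,\pi}(h^j)$ is $(\gamma+2\eta\rho)$-stable.*

*(ii) Suppose the sequences $(h^j_t)_t$ are $\gamma$-admissible, the diameter condition holds in each round, and $\sum_j\pi_j\le1$. Then $H_t:=\operatorname{smax}_{\eta,\pi}(h^j_t)$ is $(\gamma+2\eta\rho)$-admissible.*

The third replaces $\log T$ by $\log\frac T{1+P}$ without knowledge of $T$ or $P$.

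**Lemma 2.9.** *Let $a\ge1/2$. Suppose a $\frac14$-stable schedule satisfies*

$$G_T(u)-V_T\le\mathcal O\big((1+P(u))\,a+P(u)\log T\big)\tag{3}$$

*for every path, every $T$ and every $u$. Then a single algorithm, running $\mathcal O(\log(t+1))$ copies of the schedule in round $t$, has $\mathcal R^{\rm alt}(u)\le\mathcal O(\Phi_a(T,P(u)))$ for all $T$ and $u$.*

## 3 The Simplex case

By Lemma 2.9, it is enough to find a schedule that satisfies (3) with $a=\log n$.

> **Algorithm 2** Schedule for the simplex
>
> Set $\eta:=1/32$, $\alpha_t:=(t+1)^{-2}$ and $w^1:=(1/n,\dots,1/n)$. For $t=1,2,\dots$:
>
> 1. Output $f_t(y):=\eta^{-1}\log\sum_iw_i^t\exp\big(\eta(y-M_{t-1})_i\big)$.
> 2. Read $M_t$. Set $v_i^t:=w_i^te^{\eta g_{t,i}}$ and $w_i^{t+1}:=v_i^t+\frac{\alpha_t}n\sum_kv_k^t$.
> 3. Output the price $\varepsilon_t:=\alpha_t/\eta$.

**Lemma 3.1.** *Algorithm 2 is a $\frac14$-stable schedule, and*

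$$G_T(u)-V_T\le32\big(5+\log n+P(u)\log(2nT^2)\big).$$

*Proof.* Stability follows from Lemma 2.8(i), applied to affine functions with $\gamma=1/8$ and $\rho=2$. Since $w^{t+1}\ge v^t$, we have $\delta_t\ge0$ everywhere. Also $\delta_t(M_t)=\eta^{-1}\log(1+\alpha_t)\le\varepsilon_t$, so the prices are valid.

Put $m_t:=f_t(M_t)-f_t(M_{t-1})$ and $z_i^t:=\eta^{-1}\log\big(w_i^{t+1}/\sum_kw_k^{t+1}\big)\le0$. The update gives

$$g_{t,i}-m_t\le z_i^t-z_i^{t-1}+\alpha_t/\eta .$$

Average over $i$ with weights $u_i^t$ and sum by parts. Since $\sum_t\alpha_t\le1$,

$$G_T(u)-\sum_{t\le T}m_t\le(u^T)^\top z^T-(u^1)^\top z^0+\sum_{t<T}(u^t-u^{t+1})^\top z^t+\frac1\eta .$$

The first two terms total at most $\eta^{-1}\log n$. For $1\le t<T$, the entries of $z^t$ lie in $[-\eta^{-1}\log(2nT^2),0]$, and those of $u^t-u^{t+1}$ sum to zero. The third term is therefore at most $\eta^{-1}P(u)\log(2nT^2)$. Finally, $4\sum_t\varepsilon_t\le4/\eta$. $\square$

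Lemmas 3.1 and 2.9 prove Theorem 2.1.

## 4 The Ball case

In this section all norms are Euclidean. Let $Y_0,\dots,Y_T$ be any points with $Y_0=M_0$ and $Y_T=M_T$. Summation by parts gives

$$\begin{aligned}G_T(u)&=\sum_{t\le T}(Y_t-Y_{t-1})^\top u^t+\sum_{t<T}(M_t-Y_t)^\top(u^t-u^{t+1})\\&\le\operatorname{len}(Y)+2P(u)\max_t\|M_t-Y_t\|,\end{aligned}\tag{4}$$

where $\operatorname{len}(Y):=\sum_t\|Y_t-Y_{t-1}\|$. We therefore want a schedule whose value is, up to an additive constant, at least the length of some curve within $\mathcal O(\log T)$ of the path. The curve may be chosen in hindsight.

The schedule runs in *phases*. Its potential is a smoothed cone with apex $a$ and height $\ell$, softly truncated from below at a *floor* $b$. When the path strays from the ray $a+\mathbb R_{\ge0}\theta$, the apex is pulled halfway toward it. When the path retreats far below the floor, a new phase begins.

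> **Algorithm 3** One phase of the schedule for the ball
>
> Time and position are measured from the start of the phase. Set $\eta:=1/32$, $\kappa:=24$ and $\lambda:=480$. Initialize $a=\theta=0\in\mathbb R^n$ and $\ell=b=0$. For $t=1,2,\dots$:
>
> 1. Output $f_t(y):=\eta^{-1}\log\big(e^{\eta\psi(y)}+e^{\eta b}\big)$, where $\psi(y):=\ell+\sqrt{\kappa^2+\|y-a\|^2}$.
> 2. Read $M_t$ and set $\sigma_t:=\ell+\|M_t-a\|$.
> 3. If $\sigma_t\le b-250$, the phase is *complete*. Start a new one at price $1$.
> 4. (*Pull.*) If $\operatorname{dist}(M_t-a,\mathbb R_{\ge0}\theta)\ge\lambda$, let $N:=\|M_t-a\|$. Set $\theta\leftarrow(M_t-a)/N$, then $a\leftarrow a+N\theta/2$ and $\ell\leftarrow\ell+N/2$.
> 5. Set $b\leftarrow\max\{b,\ \sigma_t-64\log(t+1)\}$, and output the price $\varepsilon_t:=\delta_t(M_t)$.

### 4.1 Proof of Theorem 2.2

Consider a phase with $\tau$ rounds, either complete or cut off by the horizon. Let $t_1<\dots<t_K$ be the times of its pulls before $\tau$, and let $N_1,\dots,N_K\ge\lambda$ be the corresponding values of $N$. Define

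$$E:=5\kappa^2\sum_{k=1}^K\frac1{N_k}.$$

Lemma 4.1 shows that the pulls reduce the value by at most $E$. This loss can be large, but Lemma 4.2 shows that a nearby curve saves the same amount in length. Both are proved in Appendix B.

**Lemma 4.1.** *Algorithm 3 is a $\frac14$-stable schedule. The value of a phase satisfies*

$$V_\tau\ge\sigma_\tau-E-207+250\cdot\mathrm I[\text{the phase is complete}].$$

**Lemma 4.2.** *In each phase there are points $Y_0=M_0,\ Y_1,\dots,\ Y_\tau=M_\tau$ such that*

$$\operatorname{len}(Y)\le\sigma_\tau-E+12\qquad\text{and}\qquad\|M_t-Y_t\|\le\mathcal O(\log(t+1))\quad\text{for all }t.$$

The curves of consecutive phases share their endpoints, so they join into a single curve $Y$. The value of a complete phase exceeds the length of its curve by at least $250-219=31$. This covers the deduction of $4$ for starting the next phase. Only the last phase can be incomplete, so $V_T\ge\operatorname{len}(Y)-219$. By (4),

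$$G_T(u)-V_T\le219+\mathcal O\big(P(u)\log(T+1)\big).$$

This is (3) with $a=1$, and Lemma 2.9 finishes the proof. $\square$

## 5 The General case

We arrange all discretized comparator sequences in a tree and apply Lemma 2.8 at every node. The subtrees at scale $r$ have diameter $\mathcal O(r)$, which permits a learning rate of nearly $1/r$. This offsets the $\mathcal O(P/r)$ moves that the comparator makes at that scale.

*Proof of Theorem 2.3.* Let $J:=\lceil\log_2T\rceil$ and $r_j:=2^{-j}$. For $1\le j\le J$, let $\mathcal N_j$ be a maximal subset of $\mathcal D$ with pairwise distances greater than $r_j$. Every point of $\mathcal D$ is within $r_j$ of $\mathcal N_j$. By comparing volumes, a ball of radius $6r_j$ contains at most $13^n$ points of $\mathcal N_j$.

**The tree.** The root is labeled by an arbitrary constant sequence $v^0\in\mathcal D^T$. For $1\le j\le J$, a node at depth $j-1$ with label $v^{j-1}$ has one child for each $v^j\in\mathcal N_j^T$ such that $\|v_t^j-v_t^{j-1}\|\le6r_j$ for all $t$.

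At most $T^k13^{n(k+1)}$ of these children change value exactly $k$ times. Give each of them the weight $\pi:=2^{-(k+1)}T^{-k}13^{-n(k+1)}$. The weights of the children of a node sum to at most $1$, and

$$\log(1/\pi)\le4n+k(4n+\log T).\tag{5}$$

**The algorithm.** A leaf with label $v^J$ carries the normalization of the $\frac18$-stable schedule $f_t(y)=(v_t^J)^\top y$, with prices $\frac12\|v_{t+1}^J-v_t^J\|$. A node at depth $j-1$ carries the $\operatorname{smax}_{\eta_j,\pi}$ of its children, where

$$\rho_j:=24r_j,\qquad\eta_j:=\frac{j^{-2}+J^{-1}}{16\rho_j}.$$

In round $t$, all gradients below this node are convex combinations of leaf labels below it. They lie within $\sum_{i\ge j}6r_i\le12r_j$ of $v_t^{j-1}$, hence in a set of diameter at most $\rho_j$. Since $\frac18+2\sum_j\eta_j\rho_j\le\frac12$, Lemma 2.8(ii) shows that the sequence $(H_t)$ at the root is $\frac12$-admissible. The learner runs Algorithm 1 on it.

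**The comparator.** Fix $u$ and write $P=P(u)$. For each $j\ge1$, let $v^j_1\in\mathcal N_j$ be within $r_j$ of $u^1$. Keep this point until its distance from $u^t$ exceeds $2r_j$, then choose a new point within $r_j$ of $u^t$, and continue in this way. Then $\|v_t^j-u^t\|\le2r_j$ for all $t$ and all $j\ge0$. Hence $v^0,\dots,v^J$ label a branch of the tree.

Between two consecutive choices at scale $j$, the comparator travels a distance $d>r_j$, and $v^j$ jumps by at most $d+2r_j\le3d$. So $v^j$ changes $k_j\le2P/r_j$ times, and its jumps total at most $6P$. The value of the leaf is therefore at least

$$G_T(u)-2r_JT-12P\ge G_T(u)-2-12P.$$

Now follow the branch up to the root, using (5) and $1/\eta_j\le384\,r_j\min\{j^2,J\}$:

$$G_T(u)-H_T(M_T)\le2+12P+384\sum_{j=1}^J\Big(4n\,j^22^{-j}+2PJ(4n+\log T)\Big).$$

The right side is $\mathcal O(n+P(n+\log T)J^2)$. Lemma 2.7 and (1) give the theorem. $\square$

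## 6 Conclusion

Under alternation, each unit of comparator movement costs only a logarithmic amount of regret on the simplex and on the ball, and our rates are optimal for all parameters. A polylogarithmic cost in $T$ is achievable on every compact convex set. We leave open whether $\mathcal O(\Phi_n(T,P))$ can be attained on all such sets.

**Limitations:** The algorithm of Theorem 2.3 needs the horizon and is not efficient. We treat only linear costs with full feedback, and we have not optimized constants.

## A Omitted Proofs of Section 2

### A.1 Proof of Lemma 2.7

**Feasibility.** Write $h=h_t$ and fix $v\in\mathbb R^n$. The function $s\mapsto v^\top\nabla h(y+sv)$ is nondecreasing, with a limit $L\le\max_{x\in\mathcal D}v^\top x$ as $s\to\infty$. This limit equals $\lim_{s\to\infty}h(y+sv)/s$, which does not depend on $y$ because $h$ is Lipschitz. Thus

$$I(y):=L-v^\top\nabla h(y)=\int_0^\infty D^2h(y+sv)[v,v]\,ds .$$

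By (2), $I(S_{t-2})\le e^{1/4}I(M_{t-1})$. Hence

$$L-v^\top x^t=3I(M_{t-1})-2I(S_{t-2})\ge0.$$

Since $v$ is arbitrary, $x^t\in\mathcal D$.

**Gain.** Define the symmetric function

$$F_t(p,q):=3h_t\Big(\frac{p+q}2\Big)-h_t(p)-h_t(q).$$

Its Hessian in $p$ is $\frac34\nabla^2h_t(\frac{p+q}2)-\nabla^2h_t(p)$. By (2) and $e^{1/4}<4/3$, this is negative semidefinite whenever $\|p-q\|_*\le1$.

Both $S_t$ and $S_{t-2}$ are within distance $1$ of $S_{t-1}$. Moreover, $\nabla_pF_t(S_{t-2},S_{t-1})=x^t/2$ and $S_t-S_{t-2}=2g_t$. Concavity and symmetry give

$$F_t(S_t,S_{t-1})\le F_t(S_{t-1},S_{t-2})+g_t^\top x^t .$$

Admissibility gives

$$F_{t+1}(S_t,S_{t-1})-F_t(S_t,S_{t-1})\le\big(-3+\tfrac52e^{1/8}\big)\beta_t\le0 .$$

Summing over $t$, we obtain $G_T(x)\ge F_T(S_T,S_{T-1})-h_1(0)$. Since $h_T$ is $1$-Lipschitz and $h_1(0)\le0$, this is at least $h_T(M_T)-1$. $\square$

### A.2 Proof of Lemma 2.8

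**(i)** Let $H=\operatorname{smax}_{\eta,\pi}(h^j)$. Fix $y$, $v$ and $d$ with $\|d\|_*\le1$, and let $\mathrm E$ denote expectation under $p_j\propto\pi_je^{\eta h^j(y)}$. Then $\nabla H=\mathrm E\nabla h^j\in\mathcal D$. Put

$$X_j:=v^\top(\nabla h^j-\nabla H),\qquad Z_j:=d^\top(\nabla h^j-\nabla H),\qquad Q_j:=D^2h^j,$$

all evaluated at $y$. Note that $|Z_j|\le\rho$. We have $D^2H[v,v]=A+B$, where $A:=\mathrm EQ_j[v,v]\ge0$ and $B:=\eta\mathrm EX_j^2\ge0$. Differentiating once more,

$$D^3H[d,v,v]=\eta\,\mathrm E\big[Z_j(Q_j[v,v]+\eta X_j^2)\big]+\mathrm ED^3h^j[d,v,v]+2\eta\,\mathrm E\big[X_jQ_j[d,v]\big].$$

In absolute value, the first two terms are at most $\eta\rho(A+B)$ and $\gamma A$. For the third, the diameter condition and (2) give

$$\rho\ge\int_{\mathbb R}D^2h^j(y+sd)[d,d]\,ds\ge\frac2\gamma Q_j[d,d].$$

Hence $Q_j[d,v]^2\le\frac{\gamma\rho}2Q_j[v,v]$. By Cauchy–Schwarz, the third term is at most

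$$2\sqrt{\gamma B\cdot\eta\rho A/2}\le\gamma B+\eta\rho A/2$$

in absolute value. The three bounds add up to at most $(\gamma+2\eta\rho)(A+B)$.

**(ii)** Clearly $H_1(0)\le0$. Fix $t$, and let $\beta^j:=h_t^j(M_t)-h_{t+1}^j(M_t)\ge0$ and $\mu:=\frac54e^{\gamma/4}$. Define

$$W_y(s):=H_t(y)-\operatorname{smax}_{\eta,\pi}\big(h_t^j(y)-s\beta^j\big).$$

This function is concave in $s$ and vanishes at $0$. Its derivative is $\sum_jp_j^s(y)\beta^j$, where $p_j^s(y)\propto\pi_je^{\eta(h_t^j(y)-s\beta^j)}$. In particular,

$$H_t(M_t)-H_{t+1}(M_t)=W_{M_t}(1)\ge0.$$

Let $\|y-M_t\|_*\le1/2$. The numbers $h_t^j(y)-h_t^j(M_t)$ differ from one another by at most $\rho/2$, so $p_j^s(y)\le e^{\eta\rho/2}p_j^s(M_t)$. Using admissibility, then concavity, then this comparison,

$$H_t(y)-H_{t+1}(y)\le W_y(\mu)\le\mu W_y(1)\le\mu e^{\eta\rho/2}W_{M_t}(1).$$

Finally, $\mu e^{\eta\rho/2}=\frac54e^{(\gamma+2\eta\rho)/4}$. $\square$

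### A.3 Proof of Lemma 2.9

For $j\ge0$, let copy $j$ restart the schedule every $2^j$ rounds. At each restart it translates the path to the origin and declares price $1$. Copy $\infty$ never restarts. Normalize all copies and combine them with $\eta=1/16$, $\pi_j=2^{-j-2}$ and $\pi_\infty=1/2$.

Through round $t$, all copies with $2^j\ge t$ coincide with copy $\infty$. So only $\mathcal O(\log(t+1))$ copies are distinct, and Lemma 2.8(ii) applies with $\rho=2$. The combination is $\frac12$-admissible. By Lemma 2.7, Algorithm 1 satisfies

$$G_T(x)\ge V_T^{(j)}-16\log(1/\pi_j)-1\qquad\text{for every copy }j.$$

Write $P=P(u)$. If $P\le1$, use copy $\infty$, together with (3) and $\log T\le\log\frac T{1+P}+\log2$.

If $P>1$, choose $j$ with $2^j\le\frac T{1+P}<2^{j+1}$. Copy $j$ runs at most $2P+3$ blocks. Summing (3) over the blocks and including the restart prices gives

$$G_T(u)-V_T^{(j)}\le\mathcal O\big((1+P)a+Pj\big).$$

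Also $\log(1/\pi_j)=\mathcal O(1+Pj)$. In both cases, (1) gives the claim. $\square$

### A.4 Proof of Theorem 2.4

It suffices to prove the bounds $\Omega(\min\{T,(1+P)a\})$ and $\Omega(P\log\frac T{1+P})$ separately.

**First bound.** Use $\lfloor P\rfloor+1$ independent blocks, truncated at $T$ or followed by zero costs. The comparator changes only between blocks, so its path length is at most $P$.

On the simplex, let $k:=\lfloor\log_2n\rfloor$ and label $2^k$ actions by binary strings. A block has $k+1$ rounds and a uniformly random target string. In round $j\le k$ of the block, the actions that agree with the target in the first $j$ bits cost $0$, and all other actions cost $1$. The last cost vector of the block is zero. The comparator plays the target and pays nothing. The learner pays at least $1/2$ in expectation in each of the first $k$ rounds of a block. There are at least $\min\{T/2,k(\lfloor P\rfloor+1)\}$ such rounds.

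On the cube, a block consists of the costs $\zeta_1e_1,0,\zeta_2e_2,0,\dots,\zeta_ne_n,0$, with independent uniform signs $\zeta_i$. The comparator plays $-\zeta$. Every term $(c^{t-1})^\top(x^t-u^t)$ is nonnegative, and $(c^t)^\top(x^t-u^t)$ has mean $1$ whenever $c^t\ne0$. The expected regret is at least $\min\{T/2,n(\lfloor P\rfloor+1)\}$.

On the ball, use the one-dimensional cube construction along $e_1$.

**Second bound.** Assume $P>0$, and let $K:=\lceil P\rceil$ and $L:=\lfloor T/K\rfloor$. If $L<16$, then $P\log\frac T{1+P}\le3P$, and the first bound suffices. So assume $m:=\lfloor\log_4L\rfloor\ge2$.

Each of the three domains contains a minimizer $v_0$ of $e_1^\top x$ and a point $v_1$ with $e_1^\top(v_1-v_0)\ge1$. Let $c^t:=\xi_te_1$, with the $\xi_t$ independent and uniform on $\{1,-1/3\}$, and put $\xi_0=0$. Given the past, $\xi_t+\xi_{t-1}$ has nonnegative mean. So the learner's expected cost is at least that of $v_0$.

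Take $K$ disjoint blocks of $L$ rounds. Each contains $2^m$ disjoint windows of $m$ rounds. With probability at least $1-1/e$, one of these windows has $\xi_t=-1/3$ throughout. In every block where this happens, let

$$u^t=v_0+\frac P{2K}(v_1-v_0)$$

on the last $m-1$ rounds of one such window. Let $u^t=v_0$ in all other rounds.

Then $P(u)\le P$, and each successful block saves at least $\frac P{2K}\cdot\frac23(m-1)$ relative to $v_0$. The expected regret is at least $(1-1/e)P(m-1)/3$. This is $\Omega(P\log\frac T{1+P})$, because $\frac T{1+P}<4^{m+1}$ and $m\ge2$. $\square$

## B Omitted Proofs of Section 4

A pull leaves $\ell+\|M_t-a\|$ unchanged. Hence, with $\sigma_0:=0$, we have $|\sigma_t-\sigma_{t-1}|\le1$ and $0\le\sigma_t\le t$. Also $\psi(M_t)\ge\sigma_t$, both before and after a pull at time $t$.

### B.1 Proof of Lemma 4.1

**Stability.** Let $r(y):=\sqrt{\kappa^2+\|y\|^2}$ and $Q:=D^2r(y)$. Then

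$$Q[d,v]=\frac{d^\top v}r-\frac{(y^\top d)(y^\top v)}{r^3},\qquad D^3r[d,v,v]=-\frac{(y^\top d)\,Q[v,v]+2(y^\top v)\,Q[d,v]}{r^2}.$$

We have $Q[v,v]\ge\kappa^2\|v\|^2/r^3$ and $Q[d,d]\le\|d\|^2/r$. Cauchy–Schwarz then gives

$$\|v\|\,|Q[d,v]|\le\frac r\kappa\|d\|\,Q[v,v].$$

Therefore $|D^3r[d,v,v]|\le\frac3\kappa\|d\|Q[v,v]$, and $\psi$ is $\frac18$-stable. So is the constant function $b$. By Lemma 2.8(i) with $\rho=2$, each $f_t$ is $\frac14$-stable.

**Prices.** A pull moves the apex by $N/2$ and raises $\ell$ by $N/2$. Since $r$ is $1$-Lipschitz, $\psi$ does not decrease anywhere. The floor does not decrease either. Thus $\delta_t\ge0$ within a phase, and the prices are valid.

At $M_t$, a pull raises $\psi$ by

$$\frac N2+\sqrt{\kappa^2+N^2/4}-\sqrt{\kappa^2+N^2}\le\frac{\kappa^2}N,$$

and it raises the potential by no more than this. If Step 5 raises the floor, the potential at $M_t$ rises by at most

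$$\eta^{-1}\log\big(1+e^{-64\eta\log(t+1)}\big)\le\frac{32}{(t+1)^2}.$$

Hence $\sum_{t<\tau}\varepsilon_t\le32+E/5$.

**Value.** Since $f_1(0)\le24+32\log2\le47$, telescoping gives

$$V_\tau=f_\tau(M_\tau)-f_1(0)-5\sum_{t<\tau}\varepsilon_t\ge f_\tau(M_\tau)-207-E .$$

We always have $f_\tau(M_\tau)\ge\psi(M_\tau)\ge\sigma_\tau$. If the phase is complete, then also $f_\tau(M_\tau)\ge b\ge\sigma_\tau+250$. $\square$

### B.2 Proof of Lemma 4.2

Let $a_k,\ell_k,\theta_k$ be the state after the $k$-th pull, with $a_0=\theta_0=0$ and $\ell_0=0$. Set $t_0:=0$ and $t_{K+1}:=\tau$. Write $M_\tau-a_K=N_{K+1}\theta_{K+1}$, with $N_{K+1}\ge0$ and $\|\theta_{K+1}\|=1$. Then

$$\sigma_{t_{k+1}}=\ell_k+N_{k+1}\qquad(0\le k\le K).\tag{6}$$

**Step 1: the polygon.** For $0\le k\le K$, define $\Gamma_k:[0,\infty)\to\mathbb R^n$ as follows. On $[0,\ell_k]$ it traverses $a_0,\dots,a_k$ at unit speed, and for $s\ge\ell_k$ it equals $a_k+(s-\ell_k)\theta_k$. In particular $\Gamma_0\equiv0$.

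Let $\Gamma=\Gamma_{K+1}$ agree with $\Gamma_K$ on $[0,\ell_K]$ and continue from $a_K$ in direction $\theta_{K+1}$. All these curves are $1$-Lipschitz. The curve $\Gamma$ has unit speed, and $\Gamma(\sigma_\tau)=M_\tau$. Moreover,

$$\Gamma_{k+1}(s)-\Gamma_k(s)=(s-\ell_k)_+\,(\theta_{k+1}-\theta_k)\qquad(0\le k\le K).\tag{7}$$

Let $t_k<t\le t_{k+1}$. The point $M_{t-1}-a_k$ is within $\lambda$ of the ray $\mathbb R_{\ge0}\theta_k$: either it lies on the ray, or it failed the test in Step 4 of Algorithm 3. So $z:=M_t-a_k$ is within $\lambda+1$ of a point $z'$ on the ray. Since $z'=\|z'\|\theta_k$, the triangle inequality gives $\big\|z-\|z\|\theta_k\big\|\le2(\lambda+1)$. This yields

$$\|M_t-\Gamma_k(\sigma_t)\|\le2(\lambda+1),\qquad N_{k+1}\|\theta_{k+1}-\theta_k\|\le2(\lambda+1),\tag{8}$$

where the second inequality is the case $t=t_{k+1}$.

**Step 2: the path stays near the polygon.** Let $s_t:=\min_{t\le t'\le\tau}\sigma_{t'}$. This sequence is nondecreasing, with $s_0=0$ and $s_\tau=\sigma_\tau$. After a round $1\le t<\tau$, the floor is at least $\sigma_t-64\log(t+1)$. The phase does not end before $\tau$, and $\sigma$ changes by at most $1$ per round. Hence

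$$0\le\sigma_t-s_t\le64\log(t+1)+251.\tag{9}$$

Fix $t$ with $t_k<t\le t_{k+1}$, and put $q_i:=(s_t-\ell_i)_+$ for $k\le i\le K$. Since $t_{i+1}\ge t$, equation (6) and the definition of $s_t$ give $q_i\le N_{i+1}$. For $i<K$ it follows that

$$q_{i+1}=(q_i-N_{i+1}/2)_+\le q_i/2 .$$

So $q_i\le t\,2^{k-i}$, and only logarithmically many later pulls can move the point at arclength $s_t$ appreciably. Precisely, by (7) and (8),

$$\|\Gamma(s_t)-\Gamma_k(s_t)\|\le\sum_{i=k}^K\min\big\{2(\lambda+1),\ 2t\,2^{k-i}\big\}\le2(\lambda+1)\lceil\log_2t\rceil+4 .$$

Together with (8) and (9), this gives

$$\|M_t-\Gamma(s_t)\|\le\mathcal O(\log(t+1)).\tag{10}$$

**Step 3: cutting corners.** Call $k\in\{2,\dots,K\}$ *good* if $N_k\le2N_{k-1}$. For a good $k$, let $w_k:=N_k/8$ and $d_k:=\|\theta_k-\theta_{k-1}\|$. The point $N_k\theta_{k-1}$ lies on the ray that was tested at the $k$-th pull. That test and (8) give

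$$\lambda\le N_kd_k\le2(\lambda+1).$$

The two edges that meet at $a_{k-1}$ have lengths $N_{k-1}/2$ and $N_k/2$, and both are at least $2w_k$. So the intervals $[\ell_{k-1}-w_k,\ell_{k-1}+w_k]$, for good $k$, have disjoint interiors and lie in $[0,\ell_K]\subseteq[0,\sigma_\tau]$.

Obtain $\tilde\Gamma$ by replacing $\Gamma$ on each such interval by its linear interpolation. Every point moves by at most $w_kd_k/2\le(\lambda+1)/8$. The cut at $k$ shortens the curve by

$$2w_k\Big(1-\sqrt{1-d_k^2/4}\Big)\ge\frac{w_kd_k^2}4\ge\frac{\lambda^2}{32N_k}\ge\frac{10\kappa^2}{N_k}.$$

If $k\ge2$ is not good, then $1/N_k<1/(2N_{k-1})$. Therefore

$$\sum_{k=1}^K\frac1{N_k}\le\frac1\lambda+\sum_{k\text{ good}}\frac1{N_k}+\frac12\sum_{k=1}^K\frac1{N_k},$$

which rearranges to

$$E\le\frac{10\kappa^2}\lambda+\sum_{k\text{ good}}\frac{10\kappa^2}{N_k}.$$

Since $10\kappa^2/\lambda=12$, the length of $\tilde\Gamma$ on $[0,\sigma_\tau]$ is at most $\sigma_\tau-E+12$.

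Finally, set $Y_t:=\tilde\Gamma(s_t)$. Then $Y_0=M_0$ and $Y_\tau=M_\tau$. The length bound holds because $s_t$ is nondecreasing. The distance bound follows from (10) and $\|\tilde\Gamma(s)-\Gamma(s)\|\le(\lambda+1)/8$. $\square$
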